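# Optimal Sample Allocation for Logistic Regression When Two Normal Samples Become Separable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stratified samples of total size $n$ are drawn from two normal populations of fixed dimension, with a common covariance matrix and known priors $\pi_0,\pi_1$. We let the Mahalanobis distance grow like $r\sqrt{8\log n}$, so that the samples become linearly separable as $r$ passes 1. Logistic regression is used with the usual intercept correction, and on separated samples it is replaced by the maximum margin rule. For every $r\ne1$ we find the leading term of the expected error regret and the best limiting sampling fraction in $(0,1)$. With unequal priors the optimum is never balanced, and it jumps to proportional sampling just above $r=1$. For $1<r\le2$ the best ratio of sample sizes is $(\pi_1/\pi_0)^{1/r}$, and equal sample sizes asymptotically multiply the whole expected error rate by $1/(2\sqrt{\pi_0\pi_1})$. The main tool is an exact distribution for the maximum margin hyperplane.

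KEY WORDS: Complete separation; Error regret; Extreme values; Maximum margin; Stratified sampling.

## 1 INTRODUCTION

Let populations $H_0$ and $H_1$ have known positive prior probabilities $\pi_0$ and $\pi_1$, and put $\lambda=\log(\pi_1/\pi_0)$. In $H_i$ a $k$-vector $X$ has the $N_k(\mu_i,\Sigma)$ density $f_i$. The Mahalanobis distance between the populations is $\Delta$. A classification rule is estimated from independent samples of sizes $n_0$ and $n_1$, with total $n$ and pooled covariance matrix $S$. We write $e$ for its error rate, $\bar e$ for the expectation of $e$, and $e^*$ for the Bayes error rate. The expected error regret is $\mathrm{EER}=\bar e-e^*$.

Anderson (1972) conjectured that balanced samples are best for logistic regression. Kao and McCabe (1991), using an expansion of Efron (1975), found the optimal allocation as $n\to\infty$ with $\Delta$ fixed, and concluded that balance loses little. For normal discrimination they proved that the optimal fraction tends to $1/2$ as $\Delta\to\infty$. They conjectured the same for logistic regression.

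Letting $n\to\infty$ first conceals a difficulty. When $\Delta$ is large for the given $n$, a hyperplane separates the samples and the logistic maximum likelihood estimator (MLE) does not exist (Albert and Anderson 1984). We ask how the sample should be allocated on each side of this transition. Throughout, $k$ and the priors are fixed, and

$$\frac{\Delta}{\sqrt{8\log n}}\to r\in(0,\infty),\qquad \frac{n_1}{n}\to p\in(0,1).\tag{1.1}$$

Put $q=1-p$, $\tau=\log(p/q)$ and $\tau_n=\log(n_1/n_0)$.

Let $Y_l\in\{0,1\}$ label the observation $X_l$, and let

$$Q(\alpha,b)=\sum_{l=1}^n\log\left[1+\exp\{-(2Y_l-1)(\alpha+b'X_l)\}\right].$$

The *logistic rule* is defined as follows. If the samples are not strictly separable, then almost surely $Q$ has a unique minimizer $(\hat\alpha,\hat b)$. With the usual correction for stratification, $x$ is assigned to $H_1$ when

$$\hat\alpha+\lambda-\tau_n+\hat b'x>0.\tag{1.2}$$

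If the samples are separable, we use the separating hyperplane farthest from the data in the norm $(x'S^{-1}x)^{1/2}$. This is the standard limiting form of logistic regression (Rosset, Zhu and Hastie 2004; Soudry et al. 2018), applied to standardized data. The coefficients diverge, so the correction has no effect.

We show that under (1.1) the optimal allocation for this rule has three phases.

| Range | Equation for the optimal $\tau$ |
|---|---|
| $0<r<1$ | $\tanh(\tau/2)=4(\lambda-\tau)/\{k\pi^2+(\lambda-\tau)^2\}$ |
| $1<r\le2$ | $\tau=\lambda/r$ |
| $r\ge2$ | $(\gamma+1)\tau+\log\{(1+\gamma e^\tau)/(\gamma+e^\tau)\}=\lambda$, with $\gamma=(2r+1)/5$ |

In the first phase the regret comes from the many observations near the boundary. In the second it comes from the typical extremes of the samples, and for $r>2$ from a single rare outlier. We also treat a fixed ridge penalty for $r>1$, in the sense of convergence in probability.

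The closest work on separated samples is that of Chaudhuri et al. (2023). They used extreme value theory to show that imbalance moves the maximum margin hyperplane toward the smaller class, and gave high probability bounds on the worst class error. We exploit the same displacement. The design problem, however, requires the expected error with its exact constant, including the contribution of rare samples.

Kammoun and Alouini (2020) and Lyu, Zhou and Zhong (2025) give limiting errors when the dimension is proportional to $n$. In that regime Pezzicoli et al. (2025) find unbalanced optima by the replica method, for a different model. Byrd and Lipton (2019) observed that class weights lose their effect on separable data.

The question arises when very informative measurements are used to diagnose a rare disease. Once cases and controls are separated, the priors can reach the logistic rule only through the sample sizes. Our results say how unequal those sizes should be.

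## 2 PRELIMINARY THEOREMS

The rules studied in Section 3 are affine equivariant. We therefore take $\Sigma=I$ and $\mu_1=-\mu_0=\delta/2$, where $\delta=(\Delta,0,\dots,0)'$, and write $x=(x_1,x_\perp')'$.

A quantity is called *negligible* if it is $O(n^{-a})$ for every $a$. Let $\Omega$ be the event that $S$ and both sample means are within $n^{-1/3}$ of their population values and that $\max_l|X_l|\le\log n$. Its complement has negligible probability.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\Psi=1-\Phi$ and $h=\varphi/\Psi$. We use the standard facts $a<h(a)\le|a|+1$ and $0<h'<1$. The latter gives, for all $y$ and $z$,

$$e^{-zh(y)-z^2/2}\le\Psi(y+z)/\Psi(y)\le e^{-zh(y)}.\tag{2.1}$$

In particular,

$$e^*\sim2\sqrt{\pi_0\pi_1}\,\Psi(\Delta/2)\sim4\sqrt{\pi_0\pi_1}\,\varphi(\Delta/2)/\Delta=n^{-r^2+o(1)}.\tag{2.2}$$

**Lemma 2.1.** Consider the rule that chooses $H_1$ when $\Delta x_1+\lambda+\zeta+\beta'x_\perp>0$. As $\Delta\to\infty$, uniformly for bounded $(\zeta,\beta)$,

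$$e-e^*=(1+o(1))\,e^*\left\{e^{|\beta|^2/8}\cosh(\zeta/2)-1\right\}.$$

*Proof.* Put $s=\Delta x_1+\lambda$ and $\omega=\zeta+\beta'X_\perp\sim N(\zeta,|\beta|^2)$. Integrating $|\pi_1f_1-\pi_0f_0|$ over the set where the rule differs from the Bayes rule gives

$$e-e^*=\frac{2\sqrt{\pi_0\pi_1}\,\varphi(\Delta/2)}{\Delta}\,E\int_0^{-\omega}\sinh(s/2)\,e^{-(s-\lambda)^2/(2\Delta^2)}\,ds.$$

Replacing the last exponential by 1 changes the expectation by $O(\Delta^{-2}(\zeta^2+|\beta|^2))$. It then equals $2\{E\cosh(\omega/2)-1\}$, which is at least $(\zeta^2+|\beta|^2)/4$. Now apply (2.2). ∎

We next find the exact law of the Euclidean maximum margin hyperplane. Write the observations as $\delta/2-\xi_l$ in sample 1 and as $-\delta/2+\xi_l$ in sample 0. The $\xi_l$ are independent $N_k(0,I)$. For a unit vector $u$, let $a_1$ and $a_0$ be the maxima of $u'\xi_l$ in the two samples. The gap between the projected samples is

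$$D=u'\delta-a_1-a_0.$$

Let $K$ be the Minkowski sum of the convex hulls of the two sets of $\xi_l$. The samples are separable exactly when $\delta\notin K$. In that case the $u$ that maximizes $D$ is characterized by $\delta-Du$ being the point of $K$ nearest to $\delta$ (Bennett and Bredensteiner 2000). The hyperplane is $u'x=(a_0-a_1)/2$.

For $i,j\ge1$ with $d=i+j-2\le k-1$, put

$$M_{ij}=\frac{(k-1)!}{(i-1)!\,(j-1)!\,(k-1-d)!},\qquad\sigma^2=\frac1i+\frac1j.$$

Let $w$ consist of two independent, uniformly distributed probability vectors of lengths $i$ and $j$. Write $w=Ew+Ot$, where the $d$ columns of $O$ are an orthonormal basis for the vectors whose two blocks each sum to zero. Then $t$ is uniform on a polytope $\mathcal P$ of volume $\sqrt{ij}/\{(i-1)!(j-1)!\}$, and $|w|^2=\sigma^2+|t|^2\le2$.

Let $\tilde Z$ be a $(k-1)\times d$ matrix whose law is the standard normal law reweighted by $\det(\tilde Z'\tilde Z)$, and let $Z_0\sim N_{k-1}(0,I)$. With $t,\tilde Z,Z_0$ independent, let $b_{ij}$ be the density of

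$$V=\sigma Z_0+\tilde Zt.$$

It is bounded and spherically symmetric. Determinants, volumes and densities in dimension zero are taken to be 1.

The matrix $\tilde Z'\tilde Z$ is Wishart on $k+1$ degrees of freedom, so $|\tilde Zt|^2\sim|t|^2\chi^2_{k+1}$ given $t$. Integrating first over $Z_0$ gives

$$m_{ij}(\theta):=Ee^{\theta|V|^2}=(1-2\theta\sigma^2)\,E(1-2\theta|w|^2)^{-(k+1)/2}<\infty,\qquad\theta<1/4.\tag{2.3}$$

Finally, let $f_{i,m}=i\binom mi\Psi^{i-1}\Phi^{m-i}\varphi$ be the density of the $i$th largest of $m$ standard normal variables.

**Theorem 2.2.** Let $n_0,n_1\ge k$, and let $\Delta$ be arbitrary. Consider the event that the samples are separable and that exactly $i$ points of sample 1 and $j$ points of sample 0 are nearest to the Euclidean maximum margin hyperplane. On this event, $(u,a_1,a_0)$ has density

$$M_{ij}\,h(a_1)^{i-1}h(a_0)^{j-1}D^{k+1-i-j}\,f_{i,n_1}(a_1)\,f_{j,n_0}(a_0)\,b_{ij}(\delta_\perp),\qquad D>0.\tag{2.4}$$

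Here $du$ is surface measure and $\delta_\perp$ is the projection of $\delta$ on $u^\perp$. Up to a null set, the events with $i+j\le k+1$ exhaust the event of separation.

*Proof.* We use a change of variables of Blaschke–Petkantschin type, as is customary for faces of random polytopes (Schneider and Weil 2008, Chapters 7 and 8).

Fix index sets $A$ and $B$ of sizes $i$ and $j$ in samples 1 and 0. Let $\Xi$ have the corresponding $\xi_l$ as columns. The means $\bar\xi_A$, $\bar\xi_B$ and the $k\times d$ standard normal matrix $Z=\Xi O$ are independent. Put $y=\delta-\bar\xi_A-\bar\xi_B\sim N_k(\delta,\sigma^2I)$.

Suppose $\delta\notin K$. Represent its nearest point as $\Xi w$, with $A\cup B$ minimal. Every point used maximizes $u'\xi_l$ in its sample, so $Z'u=0$. Also $Z$ has rank $d$, since otherwise we could move $t$ along its kernel until a weight vanished. Thus $d\le k-1$, and

$$y=Zt+Du,\qquad t\in\operatorname{int}\mathcal P,\quad D>0,\quad Z'u=0.\tag{2.5}$$

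Conversely, suppose that (2.5) holds and that the other projections $u'\xi_l$ are at most $a_1=u'\bar\xi_A$ in sample 1 and at most $a_0=u'\bar\xi_B$ in sample 0. Then $u$ is an outer normal to $K$ at $\Xi w$, which is therefore the nearest point. Given $\Xi$, the condition on the other projections has probability $\Phi(a_1)^{n_1-i}\Phi(a_0)^{n_0-j}$. Ties have probability zero, so $A$ and $B$ are almost surely the exact sets of maximizers.

For fixed $Z$, (2.5) gives $dy=\det(Z'Z)^{1/2}D^{k-1-d}\,dt\,dD\,du$, with $u$ on the unit sphere orthogonal to $Z$. The coarea formula, applied to the constraint $Z'u=0$ in each variable in turn, gives for $F\ge0$

$$\int_{\mathbb R^{k\times d}}\int_{|u|=1,\;Z'u=0}F\,du\,dZ=\int_{|u|=1}\int_{(u^\perp)^d}F\,\det(Z'Z)^{1/2}\,dZ\,du.$$

The total Jacobian is thus $\det(Z'Z)D^{k-1-d}$.

On $(u^\perp)^d$ the density of $Z$ is $(2\pi)^{-d/2}$ times the standard normal density of that space. The density of $y$ is the $N(0,\sigma^2)$ density at $a_1+a_0$ times the $N_{k-1}(0,\sigma^2I)$ density at $\delta_\perp-Zt$. The vector $i\bar\xi_A-j\bar\xi_B$ is independent of $(y,Z)$, so $ia_1-ja_0$ is conditionally $N(0,i+j)$. The components along $u$ therefore contribute

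$$(2\pi)^{-d/2}\sqrt{ij}\,\varphi(\sqrt i\,a_1)\varphi(\sqrt j\,a_0)\,da_1\,da_0=\sqrt{ij}\,\varphi(a_1)^i\varphi(a_0)^j\,da_1\,da_0.$$

A $(k-1)\times d$ standard normal matrix has $E\det(Z'Z)=(k-1)!/(k-1-d)!$. Integration over $Z$ and $t$ therefore contributes $\sqrt{ij}\,M_{ij}b_{ij}(\delta_\perp)$. Multiplying by the $\binom{n_1}i\binom{n_0}j$ choices of $(A,B)$ gives (2.4). ∎

For the Euclidean hyperplane, define the contribution of separated samples to the error in $H_1$ by

$$T_1=E\left[\Psi\{(u'\delta+a_1-a_0)/2\};\ \text{separation}\right].$$

Define $T_0$ by interchanging $a_0$ and $a_1$.

**Lemma 2.3.** Under (1.1) with $r>1$, the logistic rule satisfies

$$\bar e=(1+o(1))(\pi_1T_1+\pi_0T_0)+o(e^*).$$

*Proof.* On separated samples, the normal vector $b_S$ minimizes $b'Sb$ over the convex set

$$\{b:\ b'(X_l-X_m)\ge2\ \text{ whenever }Y_l=1,\ Y_m=0\}.$$

Hence $b_S'S(b_I-b_S)\ge0$ and $b_I'(b_S-b_I)\ge0$. Adding these gives $|b_S-b_I|\le\|S-I\|\,|b_S|$. On $\Omega$ the unit normals thus differ by $O(n^{-1/3})$. The cutoffs are midpoints of extreme projections, so they differ by $O(n^{-1/3}\log n)$. By (2.1), the ratio of the two error rates is $1+O(n^{-1/3}\log^2n)$.

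It remains to show that nonseparable samples contribute $o(e^*)$. A union bound on the first coordinates shows that their probability is at most

$$n^2\Psi(\Delta/\sqrt2)=n^{2-2r^2+o(1)}.$$

Since $(1+x)^{1/2}\le1+x^{1/2}$,

$$E\exp\{Q(0,\delta)/2\}\le(1+e^{-\Delta^2/8})^n\to1.$$

So, except with negligible probability, the MLE has $Q\le\log^2n$ whenever it exists. Each sample point misclassified by (1.2) adds at least $\log(1+e^{-|\lambda-\tau_n|})$ to $Q$. There are therefore $O(\log^2n)$ such points.

We now use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor 1993). If $P_m$ is the empirical law of $m$ independent draws from $P$, then with probability at least $1-4(2m+1)^{k+1}e^{-m\epsilon^2/4}$ every half-space $C$ satisfies $P(C)-P_m(C)\le\epsilon\sqrt{P(C)}$. This implies $P(C)\le2P_m(C)+\epsilon^2$. Apply it to each sample with $\epsilon^2=(\log^2n)/m$. Except with negligible probability, (1.2) has error rate $O(n^{-1}\log^2n)$.

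The nonseparable samples thus contribute at most $n^{1-2r^2+o(1)}$. This is $o(e^*)$ because $r>1$. ∎

## 3 MINIMIZATION OF THE EXPECTED ERROR REGRET

We call $p$ *optimal* if it minimizes the leading term of the relevant expansion over $(0,1)$. Theorems 3.1–3.3 hold along every sequence satisfying (1.1), and hence uniformly for $n_1/n$ in a compact subinterval of $(0,1)$. The exact minimizer of the EER over such an interval therefore converges to the optimal $p$, provided the interval contains it.

### 3.1 Normal Discrimination

For comparison, we first verify that the conclusion of Kao and McCabe for normal discrimination persists under (1.1).

**Theorem 3.1.** Under (1.1), normal discrimination has

$$\mathrm{EER}\sim e^*\,\frac{\Delta^2}{8n}\left(\frac1{4pq}+k-1\right).$$

Thus $p=1/2$ is optimal for every $r$.

*Proof.* The rule chooses $H_1$ when $b'(x-m)+\lambda>0$, where $b=S^{-1}(\bar X_1-\bar X_0)$ and $m=(\bar X_1+\bar X_0)/2$. Put $\epsilon=\|S-I\|+\sum_i|\bar X_i-\mu_i|$, so that $E\epsilon^2=O(1/n)$.

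On $\Omega$ we have $b=\delta-(S-I)\delta+O(\epsilon)$. Division by $b_1/\Delta$ puts the rule in the form of Lemma 2.1, with

$$\zeta=-\Delta m_1+O(\epsilon),\qquad\beta=-\Delta(S_{21},\dots,S_{k1})'+O(\epsilon).$$

Its regret is $(1+o(1))e^*(\zeta^2+|\beta|^2)/8$. Finally, $nEm_1^2\to1/(4pq)$ and $nES_{j1}^2\to1$ for $j\ge2$. ∎

### 3.2 Logistic Regression

**Theorem 3.2.** Under (1.1) with $r<1$, the logistic rule satisfies

$$n\,\mathrm{EER}\to\frac{\sqrt{\pi_0\pi_1}}{\pi^3}F(\tau),\qquad F(\tau)=\cosh(\tau/2)\{k\pi^2+(\lambda-\tau)^2\}.$$

The optimal $\tau$ is the unique root of

$$\tanh(\tau/2)=\frac{4(\lambda-\tau)}{k\pi^2+(\lambda-\tau)^2}.\tag{3.1}$$

It lies strictly between 0 and $\lambda$ when $\lambda\ne0$, and the optimal $p$ satisfies $|p-1/2|\le1/(\pi\sqrt k)$.

*Proof.* Put

$$N=n\varphi(\Delta/2)/\Delta=n^{1-r^2+o(1)},\quad s=\Delta x_1+\tau_n,\quad\eta=(1+e^{-s})^{-1},\quad v=(1,s,x_\perp')'.$$

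Write the fitted logit as $s+\theta'v$, with $\theta=(\theta_0,\theta_1,\theta_\perp')'$. At $\theta=0$ the score and the observed information are

$$U=\sum(Y_l-\eta_l)v_l,\qquad J=\sum\eta_l(1-\eta_l)v_lv_l'.$$

Let $\nu$ be the measure with density $n_1f_1(1-\eta)=n_0f_0\eta$. In the coordinates $(s,x_\perp)$, the measure $\nu/N$ is the product of the standard normal law of $x_\perp$ and

$$\frac{\sqrt{n_0n_1}}{n}\,\frac{e^{-(s-\tau_n)^2/(2\Delta^2)}}{2\cosh(s/2)}\,ds.$$

All its moments are bounded. The density $\{2\pi\cosh(s/2)\}^{-1}$ has variance $\pi^2$, so

$$N^{-1}\int vv'\,d\nu\to\Lambda=\pi\sqrt{pq}\,\operatorname{diag}(1,\pi^2,1,\dots,1).$$

Direct calculation gives $EU=0$, $EJ=\int vv'\,d\nu$ and

$$\operatorname{Cov}U=EJ-(n_0^{-1}+n_1^{-1})\left(\int v\,d\nu\right)\left(\int v\,d\nu\right)'=N(\Lambda+o(1)).$$

For $m\ge1$ and $a\ge0$ we have $\sum E|Y_l-\eta_l|^m|v_l|^a\le2\int|v|^a\,d\nu=O(N)$. Also $\eta_l(1-\eta_l)\le|Y_l-\eta_l|$. By Rosenthal's inequality, all moments of $U/\sqrt N$ and $(J-EJ)/\sqrt N$ are bounded. We may therefore restrict attention to the part of $\Omega$ where $|U|$ and $\|J-EJ\|$ are at most $N^{0.6}$. The rest has negligible probability.

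For $|\theta|\le N^{-1/3}$ we have $\max_l|\theta'v_l|\to0$. The derivative of $\log\{\eta(1-\eta)\}$ in $s$ is bounded by 1, so the information is $N(\Lambda+o(1))$ throughout this ball. On its boundary the log likelihood exceeds its value at 0 by at most $N^{0.6-1/3}-cN^{1/3}$ for some $c>0$. This is negative for large $n$. By concavity, the MLE exists and lies in the ball, and

$$\hat\theta=(\Lambda+o(1))^{-1}U/N.$$

Rule (1.2) has the form of Lemma 2.1, with

$$\zeta=\frac{\hat\theta_0+(\tau_n-\lambda)\hat\theta_1}{1+\hat\theta_1},\qquad\beta=\frac{\hat\theta_\perp}{1+\hat\theta_1}.$$

The moment bounds permit taking expectations, which gives

$$\mathrm{EER}\sim\frac{e^*}{8N}\cdot\frac{k+(\lambda-\tau)^2/\pi^2}{\pi\sqrt{pq}}.$$

The stated limit follows from (2.2) and $\cosh(\tau/2)=1/(2\sqrt{pq})$.

With $y=|\lambda-\tau|$,

$$F''(\tau)\ge\cosh(\tau/2)\{(y-4)^2+k\pi^2-8\}/4>0.$$

The equation $F'=0$ is (3.1), and comparing signs locates its root. The left side of (3.1) is $2p-1$, and the right side is at most $2/(\pi\sqrt k)$ in absolute value. ∎

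*Remark.* The same function shows that the conjecture of Kao and McCabe fails for unequal priors in its original, iterated form. Their criterion $g$, given by their equation (3.6), is

$$g=\frac1{pq}\left\{\frac{A_2+2\lambda A_1/\Delta+\lambda^2A_0/\Delta^2}{A_0A_2-A_1^2}-1+\frac{k-1}{A_0}\right\},\qquad A_i=\int\frac{\varphi(\Delta/2)\,x^ie^{-x^2/2}\,dx}{pe^{\Delta x/2}+qe^{-\Delta x/2}}.$$

Substitute $s=\Delta x+\tau$. As $\Delta\to\infty$, the quantities $\sqrt{pq}\,\Delta^{i+1}A_i/\{\pi\varphi(\Delta/2)\}$ tend to $1$, $-\tau$ and $\tau^2+\pi^2$ for $i=0,1,2$. Hence $\varphi(\Delta/2)g/\Delta\to2F(\tau)/\pi^3$, locally uniformly in $\tau$. Since $F$ is not minimized at 0 when $\lambda\ne0$, the minimizers of $g$ cannot tend to $1/2$.

Our main result concerns the other side of the transition.

**Theorem 3.3.** Assume (1.1) and use the logistic rule.

(a) If $1<r<2$, then

$$\frac{\bar e}{e^*}\to C_k(r)\cosh\frac{r\tau-\lambda}2,$$

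where

$$C_k(r)=\sum_{\substack{i,j\ge1\\ i+j\le k+1}}M_{ij}\,(2r)^{2-i-j}\left(1-\frac1r\right)^{k+1-i-j}m_{ij}(1/8)\,\frac{\Gamma(i+r/2)\Gamma(j-r/2)}{\Gamma(i)\Gamma(j)}.$$

The optimal allocation is $\tau=\lambda/r$.

(b) If $r\ge2$, put $\gamma=(2r+1)/5$. Then

$$\bar e\sim B_n\left(\pi_1\,q\,p^{-\gamma}+\pi_0\,p\,q^{-\gamma}\right).$$

Here $B_n$, given in (3.6), does not depend on the allocation, and $B_n/e^*\to\infty$. The optimal $\tau$ is the unique root of

$$(\gamma+1)\tau+\log\frac{1+\gamma e^\tau}{\gamma+e^\tau}=\lambda.\tag{3.2}$$

(c) If $1<r\le2$, the ratio of the expected error rates under balanced and optimal allocation tends to $1/(2\sqrt{\pi_0\pi_1})$.

*Proof.* By Lemma 2.3 and symmetry, it suffices to evaluate $T_1$. Define $L$ by $n\Psi(L)=1$, so that $\Delta/L\to2r$.

*Reduction to independent variables.* For each $(i,j)$, now let $a_1$, $a_0$ and $V$ be independent, with densities $f_{i,n_1}$, $f_{j,n_0}$ and $b_{ij}$. Put $z_1=L(a_1-L)$ and $z_0=L(a_0-L)$. Since $n\Psi(L+z/L)\to e^{-z}$, the Poisson limit for the binomial gives

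$$z_1\xrightarrow{\ d\ }\log(p/\Gamma_i),\qquad z_0\xrightarrow{\ d\ }\log(q/\Gamma_j'),\tag{3.3}$$

where $\Gamma_i$ and $\Gamma_j'$ are independent standard gamma variables with shapes $i$ and $j$.

Because $h(a)>a$, we have $n\Psi(L+z/L)\le e^{-z}$ for $z\ge0$, and $n\Psi(L-z/L)\ge e^{z/2}$ for $0\le z\le L^2/2$. A binomial variable $R$ satisfies $P(R<i)\le2^iE2^{-R}\le2^ie^{-ER/2}$. Hence, for $l=0,1$ and some $c_0>0$,

$$P(z_l>z)\le e^{-z}\quad(z\ge0),\qquad P(z_l<-z)\le2^k\exp(-c_0e^{z/2})\quad(0\le z\le L^2/2).\tag{3.4}$$

The mass of (2.4) on $\{\min(a_0,a_1)<L/2\}$ is at most a constant times

$$E\left[(\Delta+1+|a_0|+|a_1|)^{k-1};\ \min(a_0,a_1)<L/2\right].$$

Moments of the order statistics grow at most polynomially in $n$. So this mass is negligible, by (3.4) and the Cauchy–Schwarz inequality.

On the remaining set, $D>0$ forces $c:=u'\delta>L$. Use the coordinates $V=\Delta(u_2,\dots,u_k)'$. Then $|\delta_\perp|=|V|$, $c=(\Delta^2-|V|^2)^{1/2}$ and $du=\Delta^{2-k}c^{-1}dV$. Up to a negligible term,

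$$T_1=\sum_{i,j}M_{ij}\,E\left[W\,\Psi\{(c+a_1-a_0)/2\}\right].\tag{3.5}$$

Here

$$W=\frac\Delta c\left(\frac{h(a_1)}\Delta\right)^{i-1}\left(\frac{h(a_0)}\Delta\right)^{j-1}\left(\frac{c-a_1-a_0}\Delta\right)^{k+1-i-j}$$

when $|V|<\Delta$, $\min(a_0,a_1)\ge L/2$ and $a_0+a_1<c$, and $W=0$ otherwise. The weight $W$ is uniformly bounded.

*Part (a).* In probability, $W\to(2r)^{2-i-j}(1-1/r)^{k+1-i-j}$. Since $\Delta-c=|V|^2/(\Delta+c)$, (2.1) gives

$$\frac{\Psi\{(c+a_1-a_0)/2\}}{\Psi(\Delta/2)}\le\exp\left[h(\Delta/2)\left\{\frac{|V|^2}{2(\Delta+c)}+\frac{z_0-z_1}{2L}\right\}\right].$$

Both sides equal $\exp\{|V|^2/8+r(z_0-z_1)/2+o_P(1)\}$.

Where $W>0$ we have $c>L$, so the coefficient of $|V|^2$ stays below a constant less than $1/4$. The coefficient of $z_0-z_1$ tends to $r/2<1$. By independence, (2.3) and (3.4), the integrand in (3.5) divided by $\Psi(\Delta/2)$ has a bounded moment of some order greater than 1. We may therefore pass to the limit using (3.3):

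$$T_1/\Psi(\Delta/2)\to C_k(r)(q/p)^{r/2}.$$

The limit for $T_0$ has $p$ and $q$ interchanged. Part (a) follows from (2.2) and

$$\pi_1e^{-r\tau/2}+\pi_0e^{r\tau/2}=2\sqrt{\pi_0\pi_1}\cosh\{(r\tau-\lambda)/2\}.$$

*Part (b).* Put

$$G(a)=\Psi\{(\Delta+L-a)/2\},\qquad I_n=n\int_L^\infty\varphi(a)G(a)\,da.$$

After the substitution $a=L+z/L$, the integrand of $I_n/\Psi(\Delta/2)$ tends to $e^{(r/2-1)z}\ge1$. Fatou's lemma gives $I_n/\Psi(\Delta/2)\to\infty$.

The probability density $\psi=n\varphi G/I_n$ on $[L,\infty)$ has

$$(\log\psi)'=-a+\tfrac12h\{(\Delta+L-a)/2\},\qquad(\log\psi)''\le-1.$$

Its mode is $(\gamma+o(1))L$. The bound on the second derivative implies that its mean squared distance from the mode is at most 1. Thus $a/L\to\gamma$ in probability under $\psi$.

Consider the measures $\nu_j(da)=f_{j,n_0}(a)G(a)\,da/I_n$. For fixed $z>0$, the half-line $a\le L+z/L$ has mass at most $G(L+z/L)/I_n\to0$, under both $\nu_j$ and $\psi$. Beyond it, $n\Psi(a)\le e^{-z}$, so

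$$1-e^{-z}\le\frac{f_{1,n_0}}{n_0\varphi}\le1,\qquad\frac{f_{j,n_0}}{n\varphi}\le e^{-z}\quad(j\ge2).$$

Letting $z\to\infty$ shows that $\nu_1-q\psi\to0$ in total variation, and that $\nu_j\to0$ for $j\ge2$.

Up to a negligible term, (3.5) reads $T_1/I_n=\sum M_{ij}\int R_{ij}\,d\nu_j$, where

$$R_{ij}(a)=E\left[W\,\Psi\{(c+a_1-a)/2\}\mid a_0=a\right]/G(a).$$

This vanishes unless $L/2\le a\le\Delta$. With $y=(\Delta+L-a)/2$, (2.1) gives

$$\frac{\Psi\{(c+a_1-a)/2\}}{G(a)}\le\exp\left[h(y)\left\{\frac{|V|^2}{2(\Delta+c)}-\frac{z_1}{2L}\right\}\right].$$

Where $W>0$, the coefficient of $|V|^2$ is at most $(\Delta+L/2+2)/\{4(\Delta+L)\}$, whose limit is below $1/4$. The coefficient of $-z_1$ is positive and bounded. By (2.3) and (3.4), the $R_{ij}$ are uniformly bounded and their integrands are uniformly integrable.

Along any sequence with $a/L\to\gamma$ we have $y/L\to2\gamma$. The last ratio is then $\exp\{\gamma|V|^2/(4r)-\gamma z_1+o_P(1)\}$. For $j=1$, also $W\to(2r)^{1-i}\{1-(1+\gamma)/(2r)\}^{k-i}$. By (3.3), $T_1\sim B_n\,q\,p^{-\gamma}$, where

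$$B_n=I_n\sum_{i=1}^kM_{i1}\,(2r)^{1-i}\left(1-\frac{1+\gamma}{2r}\right)^{k-i}m_{i1}\!\left(\frac\gamma{4r}\right)\frac{\Gamma(i+\gamma)}{\Gamma(i)}.\tag{3.6}$$

This proves the expansion. The function $\pi_1qp^{-\gamma}+\pi_0pq^{-\gamma}$ is strictly convex and tends to infinity at both ends of $(0,1)$. Setting its derivative to zero gives (3.2).

*Part (c).* At $r=2$ we have $\gamma=1$. So for all $1<r\le2$ the leading term of $\bar e$ is proportional to $\cosh\{(r\tau-\lambda)/2\}$. The required ratio is $\cosh(\lambda/2)=1/(2\sqrt{\pi_0\pi_1})$. ∎

For $k=1$ the constant in (a) reduces to $C_1(r)=(\pi r/2)/\sin(\pi r/2)$. Its pole at $r=2$ marks the point at which rare outliers begin to dominate the expected error.

### 3.3 Logistic Regression with a Ridge Penalty

A ridge penalty keeps the coefficients finite, so that the intercept correction remains active. It does not restore the optimality of balance.

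**Theorem 3.4.** Assume (1.1) with $r>1$, and fix $\kappa>0$. Let $(\hat\alpha,\hat b)$ minimize $Q(\alpha,b)+\kappa\,b'Sb/2$, and classify by (1.2). Put $\rho=(1-\sqrt{1-r^{-2}})/2$. Then

$$\frac e{e^*}\to\cosh\frac{\tau-2(1-\rho)\lambda}{4\rho}\qquad\text{in probability}.$$

The limit equals 1 if and only if $\tau=\lambda(1+\sqrt{1-r^{-2}})$.

*Proof.* Let $\rho_n\to\rho$ be the smaller root of $\Delta^2\rho_n(1-\rho_n)=2\log n$. Write $b=(\rho_n\Delta+\theta_1/\Delta,\theta_\perp')'$, and fix $(\alpha,\theta_1,\theta_\perp)$. For $R_l=\exp\{-(2Y_l-1)(\alpha+b'X_l)\}$, the normal moment generating function gives

$$\sum ER_l\to Q_0=(pe^{-\alpha}+qe^\alpha)\exp\{-(\tfrac12-\rho)\theta_1+\tfrac12|\theta_\perp|^2\}.$$

Choose $0<\epsilon<1$ with $\rho'=(1+\epsilon)\rho<1/2$. Since $4r^2\rho(1-\rho)=1$, the same calculation gives

$$\sum ER_l^{1+\epsilon}=n^{1-4r^2\rho'(1-\rho')+o(1)}\to0.$$

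For independent centered summands, the absolute moment of order $1+\epsilon$ of the sum is at most twice the sum of those moments (von Bahr and Esseen 1965). Also $0\le R_l-\log(1+R_l)\le R_l^{1+\epsilon}$. Hence $Q\to Q_0$ in probability.

Since $\Delta^2\|S-I\|\to0$ in probability, the penalized criterion minus $\kappa\rho_n^2\Delta^2/2$ converges pointwise in probability to

$$Q_0+\kappa\rho\,\theta_1+\kappa|\theta_\perp|^2/2.$$

This function has a unique minimizer, at which $\alpha=\tau/2$ and $\theta_\perp=0$. When random convex functions converge pointwise in probability to a function with a unique minimizer, their minimizers converge in probability to it (Andersen and Gill 1982, Appendix II).

Divide (1.2) by $\hat b_1/\Delta$, which tends to $\rho$. The resulting rule has $\beta\to0$ and $\zeta\to(\lambda-\tau/2)/\rho-\lambda$ in probability. Lemma 2.1 completes the proof. ∎

## 4 NUMERICAL COMPUTATIONS

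Table 1 evaluates Theorems 3.2 and 3.3. Each entry gives the optimal $p$, followed in parentheses by the ratio of balanced to optimal performance. For $r<1$ this is a ratio of regrets. For $r>1$ it is a ratio of whole expected error rates, and neither number depends on $k$. The case $\pi_1<.5$ follows by symmetry.

**Table 1.** Limiting optimal allocation for the logistic rule, and the loss from balance.

| | $\pi_1=.75$ | $\pi_1=.90$ | $\pi_1=.99$ |
|---|---|---|---|
| $r<1,\ k=1$ | .62 (1.05) | .72 (1.15) | .82 (1.23) |
| $r<1,\ k=5$ | .54 (1.00) | .57 (1.01) | .62 (1.03) |
| $r\downarrow1$ | .75 (1.15) | .90 (1.67) | .99 (5.03) |
| $r=1.5$ | .68 (1.15) | .81 (1.67) | .96 (5.03) |
| $r=2$ | .63 (1.15) | .75 (1.67) | .91 (5.03) |
| $r=4.5$ | .58 (1.14) | .66 (1.57) | .80 (3.93) |

The entries are limits. We have not established rates of convergence, and the natural expansion parameter is only $1/\log n$.

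## 5 CONCLUSIONS

Under (1.1), the case for equal sample sizes in logistic regression depends on whether the samples overlap. For $r<1$, balance loses only a constant factor in a regret that is small relative to the Bayes error. For $1<r\le2$, it multiplies the expected error itself by $1/(2\sqrt{\pi_0\pi_1})$, which is unbounded as one population becomes rare. By (3.2), with unequal priors the optimum returns to balance only as $r\to\infty$.

For $r>1$ the right design also depends on how separation is handled. The maximum margin rule calls for less imbalance than the population has, and a fixed ridge penalty calls for more. Both prescriptions tend to proportional sampling as $r\downarrow1$. The loss from balance is caused by the estimator, since normal discrimination applied to the same balanced samples has $\bar e/e^*\to1$.

We have not treated the critical value $r=1$, sampling fractions tending to 0 or 1, or other remedies for separation. Theorem 3.4 makes no claim about convergence of the expected error.
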